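# Exact Minimax Constants for Two-Sample Testing under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mun, Kwak and Kim (2024) showed that permutation tests built on the Laplace and RAPPOR mechanisms attain the minimax rate for two-sample testing under non-interactive local differential privacy (LDP). We determine how much any other procedure can gain by finding the minimax separation up to a factor $1+o(1)$. For multinomials in the high privacy regime, their test becomes exactly optimal when run on the subset selection mechanism. For large alphabets at privacy level $\alpha$, RAPPOR needs $\cosh^2(\alpha/4)$ times the optimal sample size, and Laplace noise needs more than twice it. The ranking changes at small error levels, where no procedure on $k$ categories beats their RAPPOR test by more than a factor $k/(k-1)$. For densities in the Haar–Besov ball with $q=\infty$, we obtain the exact separation and show that equal-sized binning attains it. The lower bound for a fixed alphabet rests on a Gaussian inequality: among information matrices of a given trace, the isotropic one has the largest maximin power at every level and every radius.

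## 1 Introduction

An A/B test under local differential privacy compares two groups of users, each of whom randomizes their record before reporting it. The randomization is expensive, so the analyst wants the mechanism that reaches a given power with the fewest users.

Mun et al. (2024) answered this question at the level of rates. For multinomials with $k$ categories, they proved that a permutation test based on a quadratic U-statistic is rate optimal under three different mechanisms. They extended the test to smooth densities by binning, with a logarithmic gap between the upper and lower bounds. Their experiments show differences that rates cannot explain. RAPPOR is clearly more powerful than Laplace noise. Generalized randomized response, whose test they prove suboptimal for large $k$, is the best method at $k=4$.

This paper proves lower bounds, valid for all non-interactive mechanisms and all tests, that are sharp including the constant. They account for these observations and measure the room left for improvement.

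### 1.1 Related Prior Work

Rates for locally private goodness-of-fit testing were obtained by Acharya et al. (2019, 2020), Berrett and Butucea (2020) and Lam-Weil et al. (2022). Mun et al. (2024) and Kent et al. (2025) treat two samples, the latter also with interaction. These bounds leave constant or logarithmic factors undetermined. Gaboardi and Rogers (2018) compare the noncentrality parameters of particular private chi-square tests, without a converse over all procedures.

Exact constants are known for estimation. The subset selection mechanism of Wang et al. (2016) and Ye and Barg (2018) is asymptotically minimax under squared loss (Ye and Barg, 2017; see also Pan, 2026), and the quantity $J$ in (2) comes from that work. Optimal mechanisms for two simple hypotheses are studied by Kairouz et al. (2016) and Ghazi et al. (2026). Yoshida (2020) computed the largest pairwise Fisher information of a private channel, which we use in Section 3.4. Without privacy, sharp nonparametric detection boundaries go back to Ermakov (1991); see Ingster and Suslina (2003).

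The estimation results do not transfer directly to testing. Asymptotic squared error is an explicit convex function of the information matrix, whereas no formula is available for maximin power. Kiefer (1958) introduced maximin power as a design criterion under the name M-optimality, and proved balanced designs optimal for more tractable criteria. Yu et al. (2026) prove a related optimality of isotropic designs, for the growth rate of e-values, as the separation tends to zero. We know of no published proof of M-optimality at a fixed separation, which is what our lower bound requires.

### 1.2 Techniques and Results

We compare the private experiment with a Gaussian one by Lindeberg replacement (see Chatterjee, 2006), applied to the mixture likelihood ratio. Privacy bounds the trace of the Gaussian information matrix. As in Acharya et al. (2020) and Lam-Weil et al. (2022), we then adapt the prior to this matrix.

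For fixed $k$, we adapt the concavity maximum principle of Korevaar (1983) and Kennington (1985), applied to rotated copies of one function as in Salani (2015). A comparison of conditional Gaussian variances takes the place of their differential equation. For densities, the prior solves a semidefinite program. Its dual is bounded below by a concave function of the weights given to the wavelet levels, and concavity makes a sharp cutoff optimal.

| Problem | Mun et al. (2024) | This paper |
|---|---|---|
| Multinomials | of order $\sqrt k/(n_1\alpha^2)$ | $(1+o(1))\,\Lambda_{k-1}/(NJ)$ |
| Besov densities, $q=\infty$ | of order $(n_1\alpha^2)^{-4s/(4s+3d)}$, up to a logarithm | $(1+o(1))\,\rho_1^2$, with $\rho_1$ in (5) |

**Table 1:** Squared minimax separation in the high privacy regime.

*Summary of our contributions.*

- **Exact multinomial separation (Theorem 3.1).** We prove a lower bound for fixed or growing $k$ and attain it with a test that is valid at every sample size.
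- **Maximin power of isotropic information (Theorem 3.2).** We establish M-optimality under a trace constraint in the Gaussian model with known variance.
- **RAPPOR at small error levels (Theorem 3.3).** As either error level tends to zero, the RAPPOR test of Mun et al. is optimal within a factor $k/(k-1)$.
- **Exact density separation (Theorem 4.1).** Equal-sized binning is asymptotically minimax, including the constant.

### 1.3 Notation

The sample sizes are $n_1\le n_2$, with $n=n_1+n_2$ and $N=n_1n_2/n$. We write $\mathbf u$ for the uniform distribution on $[k]$ and $\mathbf e_x$ for the coordinate vectors. The space $\mathbb H\subset\mathbb R^k$ of vectors with zero sum has dimension $r=k-1$ and orthogonal projection $\Pi$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$.

The error levels $\gamma,\beta>0$ satisfy $\gamma+\beta<1$. Let $\Phi$ be the standard normal distribution function, $z_\gamma=\Phi^{-1}(1-\gamma)$, and $t_*=\sqrt2(z_\gamma+z_\beta)$. Let $\pi_r(\lambda)$ be the power of the level $\gamma$ chi-square test with $r$ degrees of freedom at noncentrality $\lambda$. Define $\Lambda_r$ by $\pi_r(\Lambda_r)=1-\beta$. By the central limit theorem, $\Lambda_r\sim t_*\sqrt r$ as $r\to\infty$.

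Throughout, $0<\alpha\le\alpha_0$ for an arbitrary fixed $\alpha_0$. Constants $C$ may depend on $\alpha_0$ and on other fixed parameters.

### 1.4 Outline of the Paper

Section 2 describes the model. Sections 3 and 4 treat multinomials and densities, and Section 5 evaluates the resulting efficiencies. Section 6 lists what remains open. The proofs are in the appendix.

## 2 Background

### 2.1 Two-Sample Testing under LDP

The first $n_1$ owners hold independent draws from $P_Y$, and the other $n_2$ hold independent draws from $P_Z$. Owner $i$ releases one view drawn from a channel $Q_i$ such that
$$Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')\qquad\text{for all }A,x,x'.$$
The channels may differ between owners and have arbitrary output spaces. They are fixed in advance and use independent randomness.

### 2.2 Minimax Framework

A test has level $\gamma$ if it rejects with probability at most $\gamma$ whenever $P_Y=P_Z$. Its separation $\tilde\rho$ is the infimum of those $\rho$ for which its type II error is at most $\beta$ at all pairs in the model at distance at least $\rho$. The minimax separation $\rho^*$ is the infimum of $\tilde\rho$ over all mechanisms and level $\gamma$ tests.

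### 2.3 Permutation Testing Procedure

For vector-valued views $\mathbf W_1,\dots,\mathbf W_n$, Mun et al. (2024) use
$$U=\frac{\sum_{i\ne j\le n_1}\langle\mathbf W_i,\mathbf W_j\rangle}{n_1(n_1-1)}+\frac{\sum_{i\ne j>n_1}\langle\mathbf W_i,\mathbf W_j\rangle}{n_2(n_2-1)}-\frac{2\sum_{i\le n_1<j}\langle\mathbf W_i,\mathbf W_j\rangle}{n_1n_2}.\tag{1}$$
The *permutation test* rejects when $U$ exceeds the $1-\gamma$ quantile of its values over all permutations of the views. It has level $\gamma$ if all owners use the same channel. Shifting or rescaling all the views does not change it.

## 3 Two-Sample Testing for Multinomials under LDP

### 3.1 Exact Minimax Separation

The distance between probability vectors is $\|\mathbf p_Y-\mathbf p_Z\|$. For $0<\varepsilon\le1$, let $\rho^*_\varepsilon$ be the minimax separation when the alternatives are restricted to pairs within distance $\varepsilon$ of $\mathbf u$. The level is still required at every null. The choice $\varepsilon=1$ imposes no restriction and is the problem of Mun et al. Define
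$$J_w=\frac{k\,w(k-w)}{k-1}\left(\frac{e^\alpha-1}{we^\alpha+k-w}\right)^2,\qquad J=\max_{1\le w\le k-1}J_w,\qquad \rho_0^2=\frac{\Lambda_{k-1}}{NJ},\tag{2}$$
and let $w^*$ be a maximizing integer. We have $J\asymp\alpha^2$ uniformly in $k$. As $k\to\infty$, we have $w^*\sim k/(e^\alpha+1)$ and $J\sim\sinh^2(\alpha/2)$, uniformly in $\alpha\le\alpha_0$.

**Theorem 3.1 (Exact separation for multinomials).** *Consider any sequence of problems with $k^{3/2}\log k=o(N\alpha^2)$ and $\varepsilon/\rho_0\to\infty$. Then*
$$\liminf\ \rho^*_\varepsilon/\rho_0\ \ge\ 1.$$
*If also $\alpha\varepsilon/\sqrt k\to0$, then $\rho^*_\varepsilon/\rho_0\to1$. In that case the permutation test on subset selection views of size $w^*$ attains the bound.*

The first condition is the little-$o$ form of the condition under which the two bounds of Mun et al. agree in order. The last condition holds for the unrestricted problem whenever $k\to\infty$ or $\alpha\to0$. For bounded $\alpha$, this covers the regime in which their private term $k^{1/4}/\sqrt{n_1\alpha^2}$ dominates $n_1^{-1/2}$. For fixed $k$ and $\alpha$, the condition holds on shrinking neighborhoods of $\mathbf u$, the asymptotic form of their perturbed uniform experiments.

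The proof, given in Appendix D, has two parts.

- **Lower bound.** Near $\mathbf u$, every private view has Fisher information of trace at most $rJ$. We show that spreading this trace unevenly cannot help. A Gaussian prior suffices as $k\to\infty$, and Theorem 3.2 handles fixed $k$.
- **Upper bound.** Subset selection has information exactly $J\Pi$ at $\mathbf u$. Proposition 3.1 shows that permutation calibration loses no power asymptotically.

### 3.2 Maximin Power in the Gaussian Limit

**Theorem 3.2 (Isotropic information is maximin).** *Let $K$ be a positive semidefinite $r\times r$ matrix with $\operatorname{tr}K\le r$, and let $\lambda>0$. Suppose that we observe $\mathbf Y\sim\mathcal N(K^{1/2}\theta,I_r)$. There is a probability measure $\mu$ on $\{\|\theta\|^2=\lambda\}$ such that every level $\gamma$ test of $\theta=0$ has $\mu$-average power at most $\pi_r(\lambda)$.*

The chi-square test attains this bound when $K=I_r$. The theorem does not follow by comparing smallest eigenvalues, because a test can concentrate on the few directions in which $K$ is small and so pay for fewer degrees of freedom. Appendix C shows that this saving never makes up for the lost information.

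### 3.3 Privacy Mechanisms and Testing Procedure for the Upper Bound

**Definition 3.1 (Subset selection; Wang et al., 2016; Ye and Barg, 2018).** Given $x\in[k]$, release the indicator vector of a set $S\subset[k]$ of size $w$. The set is drawn with probability proportional to $e^\alpha$ if $x\in S$, and to $1$ otherwise.

The case $w=1$ is generalized randomized response (GenRR). We also consider two mechanisms used by Mun et al. RAPPOR flips each bit of $\mathbf e_x$ independently with probability $1/(e^{\alpha/2}+1)$. The mechanism LapU, after rescaling, adds independent Laplace noise of variance $8/\alpha^2$ to each bit. For these two we apply $\Pi$ to the views before computing (1), which discards a direction that carries no signal. Set
$$J_Q=\begin{cases}J_w&\text{for subset selection of size }w,\\ \bigl(\frac1{4\sinh^2(\alpha/4)}+\frac1k\bigr)^{-1}&\text{for RAPPOR},\\ \bigl(\frac8{\alpha^2}+\frac1k\bigr)^{-1}&\text{for LapU}.\end{cases}\tag{3}$$

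**Proposition 3.1 (Power of the permutation test).** *Suppose that $k/n_1\to0$ and $\alpha\varepsilon/\sqrt k\to0$. For each mechanism in (3), the permutation test has power*
$$\pi_{k-1}\bigl(NJ_Q\|\mathbf p_Y-\mathbf p_Z\|^2\bigr)+o(1),$$
*uniformly over pairs within distance $\varepsilon$ of $\mathbf u$. If $k\to\infty$, the same holds without applying $\Pi$.*

Thus $J_Q/J$ is the efficiency of each test relative to the best possible procedure. As $k\to\infty$, the RAPPOR and LapU tests need
$$\cosh^2(\alpha/4)\qquad\text{and}\qquad 8\sinh^2(\alpha/2)/\alpha^2$$
times the optimal sample size, respectively. Since $1/J_w$ is convex in $w$, comparing $w=1$ with $w=2$ shows that GenRR is fully efficient exactly when $(k-1)(k-2)\le2e^{2\alpha}$.

### 3.4 Small Error Levels

When $k$ and $\alpha$ are both fixed, the uniform distribution need not be the hardest null. Put
$$J^\circ=\frac{2(e^{\alpha/2}-1)^2}{e^\alpha+1},$$
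and let $\chi_{k,\gamma}^2$ be the upper $\gamma$ quantile of the $\chi^2_k$ distribution.

**Theorem 3.3 (RAPPOR at small error levels).** *Fix $k$, $\alpha$, $\gamma$ and $\beta\le1/2$. Let $\tilde\rho$ be the separation of the permutation test on the original RAPPOR views, with unrestricted alternatives. As $n_1\to\infty$,*
$$\frac{k-1}{k}\cdot\frac{(z_\gamma+z_\beta)^2}{J^\circ}\le\liminf N(\rho^*)^2\le\limsup N\tilde\rho^2\le\frac{(\chi_{k,\gamma}+z_\beta)^2}{J^\circ}.\tag{4}$$
*The ratio of the upper bound to the lower bound tends to $k/(k-1)$ as $\gamma\to0$ or $\beta\to0$.*

The lower bound, proved in Appendix E, uses a null supported on two categories. Since $J^\circ<\sinh^2(\alpha/2)$, it exceeds $\Lambda_{k-1}/J$ for large fixed $k$ and small enough $\gamma$. The last condition of Theorem 3.1 therefore cannot be dropped.

## 4 Two-Sample Testing for Besov Densities under LDP

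For $g\in\mathbb L_2([0,1]^d)$ and $j\ge0$, let $E_j(g)$ be the sum of the squared Haar wavelet coefficients of $g$ at level $j$. Fix $d\ge1$, $s>0$ and $R>1$. We consider pairs of densities bounded by $R$ such that
$$E_j(f_Y-f_Z)\le a_j:=R^22^{-2js}\qquad\text{for all }j\ge0,$$
with separation measured in $\mathbb L_2$. This is the class $\mathcal P^{\mathrm B,2}_{d,s,\infty}(R)$ of Mun et al., the largest of their Besov classes. Define
$$\rho_1^2=\min_{L\in\mathbb N_0}\left\{\frac{\sqrt2\,(z_\gamma+z_\beta)\,2^{3dL/2}}{N\sinh^2(\alpha/2)}+\frac{R^2\,2^{-2sL}}{1-2^{-2s}}\right\},\tag{5}$$
and let $L_*$ be a minimizer.

**Theorem 4.1 (Exact separation for densities).** *If $N\alpha^2\to\infty$, then $\rho^*/\rho_1\to1$. The bound is attained by binning the data into cubes of side $2^{-L_*}$, applying subset selection of size $w^*$, and running the permutation test.*

No other binning scheme, basis or allocation of the privacy budget can therefore improve the leading term. The proof is in Appendix F.

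- **Lower bound.** Duality leads to weights $\tau_j\in[0,1]$ on the wavelet levels. If level $j$ has dimension $D_j$, the noise cost of these weights is proportional to $(\sum_jD_j\tau_j^{2/3})^{3/2}$. This function is concave, so the optimal weights are $0$ or $1$. Without privacy the corresponding cost is the convex function $(\sum_jD_j\tau_j^2)^{1/2}$, which leads to the familiar tapered weights.
- **Upper bound.** The second term of (5) bounds the energy lost to binning. The first term is the energy that Proposition 3.1 needs to detect the rest.

## 5 Numerical Results

Table 2 evaluates (2) and (3) at the values of $k$ and $\alpha$ used in the multinomial power study of Mun et al. The entries come from the formulas and involve no simulation.

| $k$ | $\alpha$ | $w^*$ | GenRR | RAPPOR | LapU |
|---|---|---|---|---|---|
| 4 | 0.5 | 2 | 0.97 | 0.77 | 0.39 |
| 4 | 1 | 1 | 1 | 0.66 | 0.34 |
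| 4 | 2 | 1 | 1 | 0.56 | 0.29 |
| 40 | 0.5 | 15 | 0.16 | 0.96 | 0.48 |
| 40 | 1 | 11 | 0.24 | 0.91 | 0.45 |
| 40 | 2 | 5 | 0.54 | 0.75 | 0.35 |
| 400 | 0.5 | 151 | 0.02 | 0.98 | 0.49 |
| 400 | 1 | 108 | 0.03 | 0.94 | 0.46 |
| 400 | 2 | 48 | 0.07 | 0.78 | 0.36 |

**Table 2:** Asymptotic efficiency $J_Q/J$ near the uniform distribution, relative to all non-interactive procedures.

The table agrees with their finding that GenRR leads at $k=4$ and RAPPOR leads on larger alphabets. It also quantifies the possible gain. At $k=400$, the best procedure saves about 2% of the users that RAPPOR needs when $\alpha=0.5$, and about 22% when $\alpha=2$.

## 6 Discussion

In the regimes of Theorems 3.1 and 4.1, the statistic, the permutation calibration and the equal-sized bins of Mun et al. lose nothing to first order. All available improvement comes from the choice of mechanism and the number of bins.

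Several cases remain open. We have not determined the unrestricted multinomial constant when $k$, $\alpha$, $\gamma$ and $\beta$ are all fixed, where we have only the bounds above. We also do not obtain constants for unbounded $\alpha$, Hölder balls, or Besov balls with $q<\infty$. Theorem 3.2 assumes a known variance and so does not settle the corresponding question for the $F$-test. Finally, shared randomness or interaction changes the rates themselves (Acharya et al., 2019; Kent et al., 2025), and our lower bounds do not apply to those models.

## Appendix A: Overview of Appendix

Appendix B collects four lemmas. Appendix C proves Theorem 3.2 and can be read on its own. Appendices D, E and F prove Theorems 3.1, 3.3 and 4.1.

Throughout, $c_i=\sqrt N/n_1$ for $i\le n_1$ and $c_i=-\sqrt N/n_2$ for $i>n_1$. These weights satisfy
$$\sum_ic_i=0,\qquad\sum_ic_i^2=1,\qquad\max_i|c_i|\le n_1^{-1/2},\qquad c_1-c_n=N^{-1/2}.$$

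## Appendix B: Preliminary Results

### B.1 Likelihood Ratios of a Private View

For an $\alpha$-LDP channel $Q$ on $[k]$, let $q_x$ be the density of $Q(\cdot\mid x)$ with respect to $\bar Q=k^{-1}\sum_xQ(\cdot\mid x)$. The *score* $\ell=(q_x-1)_{x\in[k]}$ lies in $\mathbb H$ and is centered under $\bar Q$. If the input has law $\mathbf p$, the view has density $1+\langle\ell,\mathbf p-\mathbf u\rangle$.

The next two bounds are essentially those of Ye and Barg (2017) and Yoshida (2020).

**Lemma B.1.** *Almost surely,*
$$\|\ell\|^2\le rJ\qquad\text{and}\qquad\frac1{k(k-1)}\sum_{x\ne x'}\frac{(q_x-q_{x'})^2}{q_x+q_{x'}}\le\frac{k}{k-1}J^\circ.$$

*Proof.* The vector $(q_x)$ has average one and is a multiple of a point of $[1,e^\alpha]^k$. It is thus a convex combination of vertices of this cube, each rescaled to average one. Both left sides are convex, so it suffices to check these vertices.

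Constant vertices give zero. Consider a vertex with $w$ large entries, $1\le w\le k-1$, and put $t=w/k$. The first expression equals $rJ_w$. The second equals
$$\frac{k}{k-1}\cdot\frac{2(e^\alpha-1)^2}{e^\alpha+1}\left(\frac{e^\alpha}{1-t}+\frac1t\right)^{-1}.$$
The bracket is at least $(e^{\alpha/2}+1)^2$ by the Cauchy–Schwarz inequality. ∎

### B.2 Comparison with a Gaussian Experiment

Let $P(K,\mu)$ be the largest $\mu$-average power of a level $\gamma$ test of $\theta=0$ based on $\mathbf Y\sim\mathcal N(K^{1/2}\theta,I)$.

**Lemma B.2.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be independent centered vectors with covariances $K_i$, and put $K=\sum_iK_i$. Suppose that $|\langle\mathbf X_i,\theta\rangle|\le1/2$ for all $i$ and all $\theta$ in the support of $\mu$. Define*
$$\mathcal L=\int\prod_i(1+\langle\mathbf X_i,\theta\rangle)\,d\mu,\qquad t_i(\theta)=\mathbb E|\langle\mathbf X_i,\theta\rangle|^3,\qquad\delta_3=\sum_i\int t_i\,d\mu.$$
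*For every $\eta\in(0,1)$ and every random variable $\phi\in[0,1]$ with $\mathbb E\phi\le\gamma$,*
$$\mathbb E[\phi\mathcal L]\le P(K,\mu)+6\eta+C_{\eta,\gamma}\,\delta_3.$$

*Proof.* Let $\mathbf G_i\sim\mathcal N(0,K_i)$ be independent of each other and of the $\mathbf X_i$. Define $\mathcal L'$ like $\mathcal L$, with factors $\exp(\langle\mathbf G_i,\theta\rangle-\theta^\top K_i\theta/2)$. It has the null law of the Gaussian mixture likelihood ratio. By the Neyman–Pearson lemma, there is $c\in[0,1/\gamma]$ with
$$P(K,\mu)=c\gamma+\mathbb E(\mathcal L'-c)_+,\qquad\text{while}\qquad\mathbb E[\phi\mathcal L]\le c\gamma+\mathbb E(\mathcal L-c)_+.$$

Let $f$ be the convolution of $(x-c-2\eta)_+$ with a fixed smooth density on $[-\eta,\eta]$. Then $|f(x)-(x-c)_+|\le3\eta$, the function $f$ is 1-Lipschitz, and $f''$ is supported in $[\eta,1/\gamma+3]$. For $x\ge0$ and $y\ge-1$,
$$\bigl|f(x+xy)-f(x)-xf'(x)y-\tfrac12x^2f''(x)y^2\bigr|\le Cx|y|^3,\qquad x^2f''(x)\le Cx.\tag{6}$$
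For $|y|\le1/2$, the first bound follows from Taylor's theorem and the support of $f'''$. For $|y|>1/2$, it follows from the Lipschitz property and the second bound.

Now replace the factors one at a time. At step $i$, let $M_\theta$ be the product of the other factors, so that $\mathbb EM_\theta=1$. Put $M=\int M_\theta\,d\mu$, and let $[\cdot]$ denote averaging over independent $\theta,\theta'$ with law $M_\theta\,d\mu/M$. The two mixtures to be compared are $M(1+Y)$ and $M(1+Y')$, where
$$Y=[\langle\mathbf X_i,\theta\rangle],\qquad Y'=\bigl[e^{\langle\mathbf G_i,\theta\rangle-\theta^\top K_i\theta/2}-1\bigr].$$

Condition on the other factors. Both variables are centered. Since $(\theta^\top K_i\theta)^{3/2}\le t_i(\theta)\le1$, their second moments differ by
$$\bigl[e^{\theta^\top K_i\theta'}-1-\theta^\top K_i\theta'\bigr]\le\bigl[(\theta^\top K_i\theta)^2\bigr]\le[t_i].$$
Their third absolute moments are at most $C[t_i]$ by Jensen's inequality. By (6), step $i$ changes the expectation of $f$ by at most $C\,\mathbb E(M[t_i])=C\int t_i\,d\mu$. Summing over $i$ proves the lemma. ∎

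### B.3 Perturbations of the Uniform Distribution

Given channels with scores $\ell_i$, put $\mathbf X_i=c_i\ell_i/\sqrt J$ and $K=\sum_i\mathbb E\mathbf X_i\mathbf X_i^\top$, with expectations under $\mathbf p_Y=\mathbf p_Z=\mathbf u$. We regard $K$ as an operator on $\mathbb H$. Lemma B.1 gives
$$\|\mathbf X_i\|^2\le rc_i^2,\qquad\operatorname{tr}K\le r.\tag{7}$$
For $\theta\in\mathbb H$, set
$$\mathbf p_Y=\mathbf u+\frac{c_1\theta}{\sqrt J},\qquad\mathbf p_Z=\mathbf u+\frac{c_n\theta}{\sqrt J},\qquad\text{so that}\qquad\mathbf p_Y-\mathbf p_Z=\frac{\theta}{\sqrt{NJ}}.\tag{8}$$
When these are probability vectors, the views have likelihood ratio $\prod_i(1+\langle\mathbf X_i,\theta\rangle)$.

**Lemma B.3.** *Suppose that $k\to\infty$ and $k^{3/2}\log k=o(N\alpha^2)$. Let $\Gamma$ be a covariance on $\mathbb H$, and put $A=K^{1/2}\Gamma K^{1/2}$. Assume that*
$$\|\Gamma\|_{\rm op}=O(k^{-1/2}),\qquad\|A\|_{\rm op}\to0,\qquad\|A\|_F\le t$$
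*for a fixed $t<t_*$. Let $\mathcal E$ be a set whose $\mathcal N(0,\Gamma)$ probability tends to one. Then, eventually, every level $\gamma$ test has type II error above $\beta$ at a pair (8) with $\theta\in\mathcal E$. All entries of this pair are $(1+o(1))/k$, uniformly.*

*Proof.* With probability tending to one, $\|\theta\|_\infty\le Ck^{-1/4}\sqrt{\log k}$. Let $\mu$ be $\mathcal N(0,\Gamma)$ conditioned on this event and on $\mathcal E$. On its support,
$$k\,|c_i|\,\|\theta\|_\infty/\sqrt J\le C\bigl(k^{3/2}\log k/(n_1J)\bigr)^{1/2}\to0.$$
This proves the claim about the entries. Since $\|\ell_i\|_\infty\le e^\alpha$, it also gives $|\langle\mathbf X_i,\theta\rangle|\le1/2$ eventually. Integrating over $\theta$ first and using (7),
$$\delta_3\le C\sum_i\mathbb E(\mathbf X_i^\top\Gamma\mathbf X_i)^{3/2}\le Ck^{3/4}n_1^{-1/2}\to0.$$

Removing the conditioning changes $P(K,\mu)$ by $o(1)$. It leaves the problem of testing $\mathcal N(0,I)$ against $\mathcal N(0,I+A)$. If $\lambda_j$ are the eigenvalues of $A$, the log likelihood ratio is
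$$\frac12\sum_j\Bigl(\frac{\lambda_j}{1+\lambda_j}Y_j^2-\log(1+\lambda_j)\Bigr).$$
Along any subsequence with $\|A\|_F^2/2\to\sigma^2$, its null law tends to $\mathcal N(-\sigma^2/2,\sigma^2)$, because $\max_j\lambda_j\to0$. The optimal power then tends to
$$\Phi(\sigma-z_\gamma)\le\Phi(t/\sqrt2-z_\gamma)<1-\beta.$$
Lemma B.2 completes the proof. ∎

### B.4 Asymptotic Power of the Permutation Test

In this subsection $r$ denotes an arbitrary dimension.

**Lemma B.4.** *Let $\mathbf W_1,\dots,\mathbf W_n\in\mathbb R^r$ be independent and identically distributed within each sample, with $r/n_1\to0$. Suppose that $\xi_i=\mathbf W_i-\mathbb E\mathbf W_i$ has covariance $\Sigma_i\preceq CI$ and that $\mathbb E\|\xi_i\|^4\le Cr^2$. Put $\mathbf h=\sqrt N\,\mathbb E(\mathbf W_1-\mathbf W_n)$.*

1. *If $\|\mathbf h\|^2/\sqrt r\to\infty$, the power of the permutation test tends to one.*
2. *Suppose that $\|\mathbf h\|^2=O(\sqrt r)$ and $\max_i\|\Sigma_i-\Sigma\|_F=o(\sqrt r)$, where either $\Sigma=I$, or $r$ and $\Sigma\succ0$ are fixed. Then the power is $\mathbb P(\|\mathbf h+\mathbf G\|^2>q)+o(1)$. Here $\mathbf G\sim\mathcal N(0,\Sigma)$, and $q$ is the upper $\gamma$ quantile of $\|\mathbf G\|^2$.*

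*Proof.* *Step 1: Expand the statistic.* By shift invariance, assume that $\mathbb E\mathbf W_i=c_i\mathbf h$. Write $NU=\sum_{i,j}b_{ij}\langle\mathbf W_i,\mathbf W_j\rangle$. The matrix $B=(b_{ij})$ has zero diagonal, and $b_{ij}=c_ic_j(1+O(1/n_1))$ for $i\ne j$. Direct computation gives $B\mathbf c=\mathbf c$ and $\|B-\mathbf c\mathbf c^\top\|_F\to0$. Define
$$T_{\mathbf h}(\mathbf c)=r^{-1/2}\Bigl(2\sum_ic_i\langle\mathbf h,\xi_i\rangle+\sum_{i\ne j}c_ic_j\langle\xi_i,\xi_j\rangle\Bigr).$$
The variables $\langle\xi_i,\xi_j\rangle$, $i<j$, are uncorrelated with variances $O(r)$. Hence
$$NU=\|\mathbf h\|^2+\sqrt r\,T_{\mathbf h}(\mathbf c)+o_P(\sqrt r).$$

A uniform random permutation $\sigma$ replaces $B$ and $\mathbf c$ by rearrangements $B^\sigma$ and $\mathbf c^\sigma$. Since $\mathbb E\langle\mathbf c,\mathbf c^\sigma\rangle^2=1/(n-1)$, we have $\|B^\sigma\mathbf c\|=o_P(1)$. The terms of $NU^\sigma$ that involve $\mathbf h$ are $\mathbf c^\top B^\sigma\mathbf c\,\|\mathbf h\|^2$ and $2\sum_i(B^\sigma\mathbf c)_i\langle\mathbf h,\xi_i\rangle$. Therefore
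$$NU^\sigma=\sqrt r\,T_0(\mathbf c^\sigma)+o_P(\|\mathbf h\|^2+\sqrt r).$$
In case 1, these expansions give $NU=(1+o_P(1))\|\mathbf h\|^2$ and $NU^\sigma=o_P(\|\mathbf h\|^2)$, which proves the claim.

*Step 2: Replace the noise by Gaussian noise.* In case 2, replace the $\xi_i$ one at a time by independent $\mathbf G_i\sim\mathcal N(0,\Sigma)$. The statistic depends on $\xi_i$ only through the additive term $2r^{-1/2}c_i\langle\xi_i,\mathbf S\rangle$. Here $\mathbf S=\mathbf h+\sum_{j\ne i}c_j\xi_j$, with some terms already replaced. The assumptions give
$$\mathbb E\|\mathbf S\|^2\le Cr,\qquad\mathbb E\|(\Sigma_i-\Sigma)\mathbf S\|^2=o(r),\qquad\mathbb E\langle\xi_i,\mathbf S\rangle^2\le Cr,$$
$$\mathbb E\langle\xi_i,\mathbf S\rangle^4\le C\bigl(r^2\|\mathbf h\|^4+r^2+r^4/n_1\bigr)\le Cr^3.$$
By the Cauchy–Schwarz inequality, $\mathbb E|\mathbf S^\top(\Sigma_i-\Sigma)\mathbf S|=o(r)$ and $\mathbb E|\langle\xi_i,\mathbf S\rangle|^3\le Cr^2$. The same bounds hold with $\mathbf G_i$ in place of $\xi_i$.

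Let $F$ have three bounded derivatives. By Taylor's theorem, the total change in $\mathbb EF(T_{\mathbf h}(\mathbf c))$ is at most
$$o(1)\sum_ic_i^2+C\sqrt r\sum_i|c_i|^3\to0.$$
The same estimates apply to functions of the pair $(T_0(\mathbf c'),T_0(\mathbf c''))$, uniformly over rearrangements $\mathbf c',\mathbf c''$ of $\mathbf c$.

*Step 3: Identify the limits.* Put $\mathbf G=\sum_ic_i\mathbf G_i$. Since $\sum_ic_i^2\|\mathbf G_i\|^2=\operatorname{tr}\Sigma+o_P(\sqrt r)$, the Gaussian version of $NU$ is $\|\mathbf h+\mathbf G\|^2-\operatorname{tr}\Sigma+o_P(\sqrt r)$.

For two independent permutations, $\varrho=\langle\mathbf c^\sigma,\mathbf c^{\sigma'}\rangle=o_P(1)$. The corresponding Gaussian sums can be written as $\mathbf G'$ and $\varrho\mathbf G'+\sqrt{1-\varrho^2}\,\mathbf G''$, with $\mathbf G',\mathbf G''$ independent copies of $\mathbf G$. Given $\varrho$, the squared norm of the second sum differs from $\|\mathbf G''\|^2$ by a centered variable of variance $O(\varrho^2r)$.

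Pass to a subsequence on which $r$ is constant or tends to infinity. Then $NU^\sigma/\sqrt r$ and $NU^{\sigma'}/\sqrt r$ converge jointly to independent copies of the limit of $(\|\mathbf G\|^2-\operatorname{tr}\Sigma)/\sqrt r$. Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3) states that such joint convergence implies convergence in probability of the permutation distribution to this limit.

The limiting distribution function is continuous and strictly increasing on its support. The critical value for $NU$ is therefore $q-\operatorname{tr}\Sigma+o_P(\sqrt r)$. All subsequential limits of $NU/\sqrt r$ have continuous laws, so the claim follows. ∎

## Appendix C: Proof of Theorem 3.2

Write $\Phi_r$ for the standard Gaussian measure on $\mathbb R^r$ and $B(\mathbf a,t)$ for a Euclidean ball. We use two standard facts. First, $\Phi_r$ is log-concave (Prékopa, 1973): for convex sets $S_i$ and convex weights $\omega_i$,
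$$\Phi_r\Bigl(\sum_i\omega_iS_i\Bigr)\ge\prod_i\Phi_r(S_i)^{\omega_i}.$$
Second, for $t>0$, the measure $\Phi_r(B(\mathbf a,t))$ is a strictly decreasing function of $\|\mathbf a\|$.

*Step 1: Reduce to a convex acceptance region.* It suffices to treat $K\succ0$. For singular $K$, apply the result to $(1-1/j)K+I/j$ and take a weak limit point of the priors. This is valid because the power of a fixed test is jointly continuous in $(K,\theta)$. We may also assume that $K$ is diagonal.

The level $\gamma$ tests form a weak-$*$ compact convex set, and the priors on the sphere form a weakly compact convex set. Average power is bilinear and separately continuous, so the minimax theorem gives a saddle point $(\phi,\mu)$.

The likelihood ratio of $\mu$ is convex, real analytic and nonconstant, so its level sets are null. By the Neyman–Pearson lemma, $\phi$ almost everywhere accepts exactly on a convex set $S$. Its acceptance probability at mean $\mathbf x$,
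$$A(\mathbf x)=\Phi_r(S-\mathbf x),$$
is smooth, positive and log-concave, and $A(0)\ge1-\gamma$.

Let $D=\{K^{1/2}\theta:\|\theta\|^2\le\lambda\}$. Suppose for contradiction that the saddle value exceeds $\pi_r(\lambda)$. This means that $\max_{\partial D}A<1-\pi_r(\lambda)$. Let $S_*$ be a centered ball slightly smaller than the acceptance region of the chi-square test, and put $A_*(\mathbf x)=\Phi_r(S_*-\mathbf x)$. We can choose $S_*$ and a number $b$ so that
$$\max_{\partial D}A<b<\min_{\|\mathbf x\|^2\le\lambda}A_*(\mathbf x),\qquad A_*(0)<A(0).\tag{9}$$
The closed convex set $\Omega=\{A\ge b\}$ contains $0$ and misses $\partial D$. Hence $\Omega\subset D$.

*Step 2: Find an interior maximum.* Let $O_1,\dots,O_r$ be the cyclic permutations of the coordinates. Put
$$S_i=O_iS,\qquad\Omega_i=O_i\Omega,\qquad A_i(\mathbf x)=\Phi_r(S_i-\mathbf x).$$
Take $\mathbf x_i\in\Omega_i$ and let $\bar{\mathbf x}=r^{-1}\sum_i\mathbf x_i$. For every unit vector $\mathbf e$,
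$$\langle\mathbf e,\bar{\mathbf x}\rangle\le\frac1r\sum_i\sqrt{\lambda\,\mathbf e^\top O_iKO_i^\top\mathbf e}\le\sqrt{\lambda\operatorname{tr}K/r}\le\sqrt\lambda.$$
Thus $\|\bar{\mathbf x}\|^2\le\lambda$.

Define $v_i=\sqrt{\log(A_i/b)}$ on $\Omega_i$, and $v_*=\sqrt{\log(A_*/b)}$. By (9), $v_*$ is smooth and positive on a neighborhood of $B(0,\sqrt\lambda)$. The function
$$\frac1r\sum_iv_i(\mathbf x_i)-v_*(\bar{\mathbf x})\tag{10}$$
is continuous on the compact set $\prod_i\Omega_i$ and is positive at the origin. Fix a maximizer $(\mathbf x_1,\dots,\mathbf x_r)$.

Suppose that $v_i(\mathbf x_i)=0$ for some $i$. Concavity of $\log A_i$ gives $v_i((1-t)\mathbf x_i)\ge\sqrt t\,v_i(0)$. Replacing $\mathbf x_i$ by $(1-t)\mathbf x_i$ changes the last term of (10) by only $O(t)$, which contradicts maximality for small $t$. Hence each $\mathbf x_i$ is interior to $\Omega_i$, and $v_i$ is smooth near it.

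From now on, $v_i$, $A_i$ and their derivatives are evaluated at $\mathbf x_i$, and the starred functions at $\bar{\mathbf x}$. Put
$$\bar v=\frac1r\sum_iv_i>v_*,\qquad\omega_i=\frac{v_i}{r\bar v}.$$

*Step 3: Write the optimality conditions.* The first-order conditions say that all $\nabla v_i$ equal $\mathbf g:=\nabla v_*$. Now move each $\mathbf x_i$ by $(v_i/\bar v)\mathbf y$, which moves $\bar{\mathbf x}$ by $\mathbf y$. The Laplacian of (10) in $\mathbf y$ is nonpositive at $\mathbf y=0$, so
$$\frac1{\bar v}\sum_i\omega_iv_i\Delta v_i\le\Delta v_*.$$

Let $\mathbf Z_i$ be a standard Gaussian vector conditioned to lie in $S_i-\mathbf x_i$. Write $\mathbf m_i=\mathbb E\mathbf Z_i$ and $V_i=\mathbb E\|\mathbf Z_i-\mathbf m_i\|^2$. Define $\mathbf Z_*,\mathbf m_*,V_*$ in the same way from $S_*-\bar{\mathbf x}$. Differentiation under the integral gives $\nabla\log A_i=\mathbf m_i$ and $\Delta\log A_i=V_i-r$. Therefore
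$$\mathbf m_i=2v_i\mathbf g,\qquad2v_i\Delta v_i=V_i-r-2\|\mathbf g\|^2,$$
and likewise for the starred quantities. The second-order condition becomes
$$\frac{\sum_i\omega_iV_i-r-2\|\mathbf g\|^2}{\bar v}\le\frac{V_*-r-2\|\mathbf g\|^2}{v_*}.\tag{11}$$

The numerator on the right is negative. Indeed, $V_*\le r$ by log-concavity of $A_*$, which settles the case $\mathbf g\ne0$. If $\mathbf g=0$, then $\bar{\mathbf x}$ maximizes $A_*$, so $\bar{\mathbf x}=0$. In that case $\mathbf Z_*$ is conditioned on a centered ball, and $V_*<r$.

Since $\bar v>v_*>0$, inequality (11) now forces
$$\sum_i\omega_iV_i<V_*.\tag{12}$$

*Step 4: Compare the conditional variances.* The ball $S_*-\bar{\mathbf x}$ has center $\mathbf a_*=-\bar{\mathbf x}$. Since $A_*$ is radially decreasing, $\mathbf g$ is a nonnegative multiple of $\mathbf a_*$. Put
$$\mathbf a_i=\mathbf a_*+\mathbf m_i-\mathbf m_*,\qquad\bar{\mathbf a}=\sum_i\omega_i\mathbf a_i=\mathbf a_*+2\Bigl(\sum_i\omega_iv_i-v_*\Bigr)\mathbf g.$$
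By the Cauchy–Schwarz inequality, $\sum_i\omega_iv_i\ge\bar v>v_*$. Consequently,
$$\|\bar{\mathbf a}\|\ge\|\mathbf a_*\|,\qquad\prod_iA_i^{\omega_i}=b\exp\Bigl(\sum_i\omega_iv_i^2\Bigr)\ge be^{v_*^2}=A_*.$$

For $p\in(0,1)$, let $q_i(p)$ and $q_*(p)$ be the $p$-quantiles of $\|\mathbf Z_i-\mathbf a_i\|$ and $\|\mathbf Z_*-\mathbf a_*\|$. The definition of the conditional laws gives
$$\Phi_r\bigl(B(\mathbf a_i,q_i(p))\bigr)\ge pA_i,\qquad\Phi_r\bigl(B(\mathbf a_*,q_*(p))\bigr)=pA_*.$$
The second relation is an equality because that ball lies inside $S_*-\bar{\mathbf x}$. With $\bar q=\sum_i\omega_iq_i(p)$, the two standard facts yield
$$\Phi_r\bigl(B(\mathbf a_*,\bar q)\bigr)\ge\Phi_r\bigl(B(\bar{\mathbf a},\bar q)\bigr)\ge\prod_i(pA_i)^{\omega_i}\ge pA_*.$$
Hence $q_*(p)^2\le\bar q^2\le\sum_i\omega_iq_i(p)^2$.

Integrate over $p$ and use $\mathbf a_i-\mathbf m_i=\mathbf a_*-\mathbf m_*$. This gives
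$$V_*+\|\mathbf a_*-\mathbf m_*\|^2\le\sum_i\omega_iV_i+\|\mathbf a_*-\mathbf m_*\|^2,$$
which contradicts (12). ∎

## Appendix D: Proof of Theorem 3.1

### D.1 Upper Bound and Proof of Proposition 3.1

For each mechanism, we shift and rescale the view to a vector $\mathbf V\in\mathbb H$ with $\mathbb E[\mathbf V\mid x]=\mathbf e_x-\mathbf u$. Let $\Sigma_{\mathbf p}$ be its covariance under input law $\mathbf p$. We claim that
$$\Sigma_{\mathbf p}=J_Q^{-1}\Pi+b\,\Pi\operatorname{diag}(\mathbf p-\mathbf u)\Pi-(\mathbf p-\mathbf u)(\mathbf p-\mathbf u)^\top\tag{13}$$
for a number $b$ with $J_Q|b|\le C\alpha$, and that $\mathbb E\|\sqrt{J_Q}\,\mathbf V\|^4\le Cr^2$.

*RAPPOR and LapU.* Divide the RAPPOR view by $\tanh(\alpha/4)$. Before projection, the covariance is
$$\sigma^2I+\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top,\tag{14}$$
where $\sigma^2=1/(4\sinh^2(\alpha/4))$ for RAPPOR and $\sigma^2=8/\alpha^2$ for LapU. Projecting gives (13) with $b=1$. Before projection, each coordinate has a bounded fourth moment after multiplication by $\sqrt{J_Q}$. This proves the moment bound.

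*Subset selection.* The score is $\ell=\kappa(\mathbf 1_S-w\mathbf u)$, where
$$\kappa=\frac{k(e^\alpha-1)}{we^\alpha+k-w}\le e^\alpha-1.$$
We have $\|\ell\|^2=rJ_w$, and symmetry gives $\mathbb E_{\mathbf u}\ell\ell^\top=J_w\Pi$. Hence $\mathbf V=\ell/J_w$ has the required conditional mean and satisfies the moment bound.

The matrix $\mathbb E[\mathbf V\mathbf V^\top\mid x]$ commutes with the permutations that fix $x$, and its average over $x$ is $J_w^{-1}\Pi$. Therefore
$$\mathbb E[\mathbf V\mathbf V^\top\mid x]-J_w^{-1}\Pi=b\bigl((\mathbf e_x-\mathbf u)(\mathbf e_x-\mathbf u)^\top-\Pi/k\bigr)$$
for some $b$ independent of $x$, which we take to be zero if $k=2$. This implies (13). The left side equals $\mathbb E_{\mathbf u}[\ell_x\mathbf V\mathbf V^\top]$, so its operator norm is at most $\kappa/J_w$. The right side has the eigenvalue $b(k-2)/k$. Thus $J_w|b|\le3\kappa\le C\alpha$.

*Conclusion.* Put $\mathbf W=\sqrt{J_Q}\,\mathbf V$. Privacy gives $\operatorname{Cov}_{\mathbf p}(\mathbf W)\preceq e^\alpha\,\mathbb E_{\mathbf u}\mathbf W\mathbf W^\top=e^\alpha\Pi$. By (13),
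$$\|\operatorname{Cov}_{\mathbf p}(\mathbf W)-\Pi\|_F\le C\alpha\varepsilon=o(\sqrt r).$$
Every sequence of pairs thus has a subsequence covered by one of the two cases of Lemma B.4, with $\|\mathbf h\|^2=NJ_Q\|\mathbf p_Y-\mathbf p_Z\|^2$. In both cases the power is $\pi_r(\|\mathbf h\|^2)+o(1)$, which proves the uniform statement.

If $k\to\infty$, then $J_Q$ times (14) is within $O(1)$ of $I_k$ in Frobenius norm. Lemma B.4 then applies to the unprojected views, and $\sup_\lambda|\pi_k(\lambda)-\pi_{k-1}(\lambda)|\to0$. This proves Proposition 3.1.

For fixed $\eta>0$, we have $\inf_r\pi_r((1+\eta)\Lambda_r)>1-\beta$, because the inequality is strict for each $r$ and in the limit $r\to\infty$. Taking $w=w^*$ proves the upper bound of Theorem 3.1. ∎

### D.2 Lower Bound

Take any sequence of mechanisms and level $\gamma$ tests, and use the notation of Appendix B.3. By passing to subsequences, assume that $k$ is constant or tends to infinity.

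*Constant $k$.* Fix $0<\lambda<\Lambda_r$. Let $\mu$ be the prior of Theorem 3.2, which applies by (7). Since $n_1J\to\infty$, the vectors (8) are eventually probability vectors within distance $\varepsilon$ of $\mathbf u$. Also,
$$|\langle\mathbf X_i,\theta\rangle|\le\sqrt{r\lambda/n_1},\qquad\delta_3\le(r\lambda)^{3/2}n_1^{-1/2}\to0.$$
By Lemma B.2, the average power is at most $\pi_r(\lambda)+o(1)$, which is eventually below $1-\beta$. Hence $\tilde\rho^2\ge\lambda/(NJ)$ eventually. Let $\lambda\uparrow\Lambda_r$.

*Growing $k$.* Fix $0<t<t_*$ and $\eta>0$. Take $\Gamma=t\,r^{-1/2}(K+\eta I)^{-1}$ on $\mathbb H$. It satisfies the hypotheses of Lemma B.3. By (7) and the arithmetic–harmonic mean inequality,
$$\frac{t\sqrt r}{1+\eta}\le\operatorname{tr}\Gamma\le\frac{t\sqrt r}{\eta}.$$
Under $\mathcal N(0,\Gamma)$, the variance of $\|\theta\|^2$ is $2\|\Gamma\|_F^2=O(1)$. Apply Lemma B.3 with
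$$\mathcal E=\bigl\{\theta:\bigl|\|\theta\|^2-\operatorname{tr}\Gamma\bigr|\le r^{1/4}\bigr\}.$$
The resulting pair is within distance $O(\rho_0)=o(\varepsilon)$ of $\mathbf u$. It shows that
$$NJ\tilde\rho^2\ge(1-o(1))\,\frac{t\sqrt r}{1+\eta}.$$
Let $t\uparrow t_*$ and $\eta\downarrow0$, and recall that $\Lambda_r\sim t_*\sqrt r$. ∎

## Appendix E: Proof of Theorem 3.3

### E.1 Upper Bound

Let $X$ have law $\mathbf p$, and let $\mathbf a$ be a unit vector. The variance of $a_X$ is at most $(\max_xa_x-\min_xa_x)^2/4\le1/2$. The RAPPOR covariance (14) is therefore at most $(\sigma^2+1/2)I=I/J^\circ$.

Fix $\eta>0$. Consider alternatives for which $\mathbf h=\sqrt N(\mathbf p_Y-\mathbf p_Z)$ satisfies
$$\sqrt{J^\circ}\,\|\mathbf h\|\ge\chi_{k,\gamma}+z_\beta+\eta.$$
Along subsequences with $\|\mathbf h\|\to\infty$, the power tends to one by Lemma B.4. Otherwise, pass to a subsequence on which $\mathbf h$ is bounded and $\mathbf p_Y,\mathbf p_Z$ converge to a common limit. Case 2 of that lemma then applies in dimension $k$, with $q\le\chi_{k,\gamma}^2/J^\circ$.

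We have $\|\mathbf h+\mathbf G\|\ge\|\mathbf h\|+\langle\mathbf G,\mathbf h\rangle/\|\mathbf h\|$, and the last term has variance at most $1/J^\circ$. Since $z_\beta\ge0$, the power is at least $\Phi(z_\beta+\eta)-o(1)$, which eventually exceeds $1-\beta$.

### E.2 Lower Bound

Let $q_{i,x}$ be the densities of Appendix B.1 for owner $i$. By Lemma B.1 and averaging, there are categories $x\ne x'$ with
$$K:=\sum_ic_i^2\int\frac{(q_{i,x}-q_{i,x'})^2}{q_{i,x}+q_{i,x'}}\,d\bar Q_i\le\frac k{k-1}J^\circ.$$
For fixed $\theta>0$, give owner $i$ the input law
$$\tfrac12(\mathbf e_x+\mathbf e_{x'})+\tfrac1{\sqrt2}\,c_i\theta\,(\mathbf e_x-\mathbf e_{x'}).$$
Then $N\|\mathbf p_Y-\mathbf p_Z\|^2=\theta^2$. The likelihood ratio against $\theta=0$ is $\prod_i(1+\theta X_i)$, where
$$X_i=\sqrt2\,c_i\,\frac{q_{i,x}-q_{i,x'}}{q_{i,x}+q_{i,x'}}.$$

Under $\theta=0$, these variables are centered, their variances sum to $K$, and $|X_i|\le\sqrt2\,|c_i|$. Lemma B.2 with a point mass prior bounds the power by $\Phi(\theta\sqrt K-z_\gamma)+o(1)$. This is eventually below $1-\beta$ if $\theta^2$ is less than the left side of (4).

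The last assertion of the theorem follows because $\chi_{k,\gamma}/z_\gamma\to1$ as $\gamma\to0$, and $z_\beta\to\infty$ as $\beta\to0$. ∎

## Appendix F: Proof of Theorem 4.1

Put $m=N\sinh^2(\alpha/2)$. The second term of (5) is $\sum_{j\ge L}a_j$. Balancing the two terms gives
$$2^{L_*}\asymp m^{2/(4s+3d)},\qquad\rho_1^2\asymp a_{L_*}\asymp2^{3dL_*/2}/m.$$
Consequently, any $k\asymp2^{dL_*}$ satisfies $k\to\infty$, $k^{3/2}\log k=o(m)$ and $NJ\sim m$.

### F.1 Upper Bound

Let $\mathbf p_Y,\mathbf p_Z$ be the probabilities of the $k=2^{dL_*}$ cubes. The Haar levels $j<L_*$ span the centered functions that are constant on these cubes. Suppose that $\|f_Y-f_Z\|_{\mathbb L_2}^2\ge(1+\eta)\rho_1^2$ for a fixed $\eta>0$. Parseval's identity gives
$$k\|\mathbf p_Y-\mathbf p_Z\|^2\ge(1+\eta)\rho_1^2-\sum_{j\ge L_*}a_j\ge(1+\eta)\,t_*k^{3/2}/m.$$
Thus $NJ\|\mathbf p_Y-\mathbf p_Z\|^2\ge(1+\eta-o(1))\Lambda_{k-1}$. By Proposition 3.1 with $\varepsilon=1$, the power eventually exceeds $1-\beta$, uniformly over such pairs.

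### F.2 Lower Bound

*Step 1: Reduce to multinomials.* Fix $\eta\in(0,1/5)$. Put $L_\pm=L_*\pm M$, where the fixed integer $M$ is so large that
$$a_j\ge\rho_1^2\quad\text{for }j<L_-,\qquad\sum_{j\ge L_+}a_j\le\eta\rho_1^2.$$
Consider densities that are constant on the $k=2^{dL_+}$ dyadic cubes of side $2^{-L_+}$. Drawing a uniform point of a given cube and applying $Q_i$ defines an $\alpha$-LDP channel on $[k]$. Appendix B.3 therefore applies.

Decompose $\mathbb H$ into the Haar levels $0\le j<L_+$, with projections $\Pi_j$ and dimensions $D_j=(2^d-1)2^{dj}$. The densities associated with (8) satisfy
$$E_j(f_Y-f_Z)=\nu\|\Pi_j\theta\|^2,\qquad\nu:=k/(NJ),$$
and have no energy at higher levels.

*Step 2: Choose the covariance of the prior.* Put $\tilde K=K+\eta I$, so that $\operatorname{tr}\tilde K\le(1+\eta)k$. Let $\mathcal G$ be the compact convex set of covariances $\Gamma$ on $\mathbb H$ with
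$$\|\tilde K^{1/2}\Gamma\tilde K^{1/2}\|_F\le t_*,\qquad\|\tilde K^{1/2}\Gamma\tilde K^{1/2}\|_{\rm op}\le C_1k^{-1/2},$$
where the constant $C_1$ is chosen below. Let $\mathcal V$ be the maximum of $\nu\operatorname{tr}\Gamma$ over $\Gamma\in\mathcal G$, subject to
$$\nu\operatorname{tr}(\Pi_j\Gamma)\le a_j\qquad\text{for }L_-\le j<L_+.$$
These constraints hold strictly at $\Gamma=0$, so Lagrange duality gives
$$\mathcal V=\inf_\tau\Bigl\{\sum_{j<L_+}(1-\tau_j)a_j+\nu\max_{\Gamma\in\mathcal G}\operatorname{tr}(T\Gamma)\Bigr\},\qquad T=\sum_{j<L_+}\tau_j\Pi_j.\tag{15}$$
The infimum is over $\tau_j\le1$, with $\tau_j=1$ for $j<L_-$.

Fix such a $\tau$. Let $K_+$ and $T_+$ be the compressions of $\tilde K$ and $T$ to the levels with $\tau_j>0$. Define
$$B=K_+^{-1/2}T_+K_+^{-1/2},\qquad\Gamma=t_*\,\frac{K_+^{-1/2}BK_+^{-1/2}}{\|B\|_F},$$
and extend $\Gamma$ by zero to the other levels. Then $\operatorname{tr}(T\Gamma)=t_*\|B\|_F$. The nonzero eigenvalues of $\tilde K^{1/2}\Gamma\tilde K^{1/2}$ are those of $t_*B/\|B\|_F$.

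The matrix $B$ has the same eigenvalues as $T_+^{1/2}K_+^{-1}T_+^{1/2}$. In the Haar basis, $T_+$ is diagonal and $(K_+^{-1})_{ll}\ge1/(K_+)_{ll}$. Keeping only diagonal entries and applying Hölder's inequality gives
$$\|B\|_F\ge\Bigl(\sum_l\frac{(T_+)_{ll}^2}{(K_+)_{ll}^2}\Bigr)^{1/2}\ge\frac{\bigl(\sum_l(T_+)_{ll}^{2/3}\bigr)^{3/2}}{\operatorname{tr}K_+}\ge\frac{\bigl(\sum_jD_j(\tau_j)_+^{2/3}\bigr)^{3/2}}{(1+\eta)k}.$$
The levels $j<L_-$ alone make this at least a constant times $\sqrt k$. Also $\|B\|_{\rm op}\le1/\eta$. Hence $\Gamma\in\mathcal G$ for a constant $C_1$ that depends on neither $\tau$ nor the mechanism.

*Step 3: Use concavity.* Insert this $\Gamma$ in (15). Raising a negative $\tau_j$ to zero only lowers the resulting bound, so
$$\mathcal V\ge\inf_\tau\Bigl\{\sum_{j<L_+}(1-\tau_j)a_j+\frac{t_*}{(1+\eta)NJ}\Bigl(\sum_{j<L_+}D_j\tau_j^{2/3}\Bigr)^{3/2}\Bigr\},$$
where now $\tau_j\in[0,1]$, and still $\tau_j=1$ for $j<L_-$.

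The expression in braces is concave in $\tau$ by the reverse Minkowski inequality. Its minimum is therefore attained with every $\tau_j\in\{0,1\}$. Since $a_j$ decreases and $D_j$ increases, it is attained at $\tau_j=\mathbf 1\{j<L\}$ for some $L_-\le L\le L_+$. Using $\sum_{j<L}D_j=2^{dL}-1$, we obtain
$$\mathcal V\ge\Bigl(\frac{1-o(1)}{1+\eta}-\eta\Bigr)\rho_1^2\ge(1-3\eta)\rho_1^2$$
for all large $m$.

*Step 4: Conclude.* Scale a maximizing covariance down so that $\nu\operatorname{tr}\Gamma=(1-4\eta)\rho_1^2$. The scale factor is at most $1-\eta$. Since $K\preceq\tilde K$ and $\eta I\preceq\tilde K$, this covariance satisfies the hypotheses of Lemma B.3 with $t=(1-\eta)t_*$.

Under $\mathcal N(0,\Gamma)$, the total energy and each level energy have standard deviation at most
$$\sqrt2\,\nu\|\Gamma\|_F=O(\nu)=O(\rho_1^2/\sqrt k).$$
For each of the $2M$ levels $L_-\le j<L_+$, the mean energy is at most $(1-\eta)a_j$, and $a_j\asymp\rho_1^2$. Hence, with probability tending to one,
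$$(1-5\eta)\rho_1^2\le\nu\|\theta\|^2\le\rho_1^2,\qquad\nu\|\Pi_j\theta\|^2\le a_j\quad\text{for }L_-\le j<L_+.$$
On this event the Besov constraints also hold for $j<L_-$, because there $a_j\ge\rho_1^2$.

Take this event as $\mathcal E$ in Lemma B.3. The resulting densities are uniformly $1+o(1)$, so they are eventually bounded by $R$ and form a pair in the model. Every level $\gamma$ test thus has $\tilde\rho^2\ge(1-5\eta)\rho_1^2$ eventually. Letting $\eta\downarrow0$ completes the proof. ∎
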